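\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\providecommand{\keywords}[1]{\textbf{\textit{keywords:}} #1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proj}{\mathbf \Pi}
\allowdisplaybreaks

\begin{document}
\title{A Low-Memory Cyclic Primal-Dual Method for Nonsmooth Convex Optimization with Rates up to $\mathcal O(1/K)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We minimize a sum of $m$ Lipschitz convex functions under conic constraints. The data are read $K$ times in one fixed order, with one subgradient per component in each cycle. The known rate in this model is $\mathcal O(1/\sqrt K)$. We give a deterministic method that stores polylogarithmically many vectors and attains infeasibility $\mathcal O(1/K)$ and suboptimality per component $\mathcal O(1/\sqrt{K\Gamma})$, where $\Gamma=\exp(\ln m\,\ln K/\ln(mK))$. This is $\mathcal O(K^{-3/4})$ for $m\geq K$ and $\mathcal O(K^{-1+1/(2c+2)})$ for $m\geq K^c$. When $\ln(mK)\geq\ln^2\min\{m,K\}$, the suboptimality is optimal up to a constant factor, even among deterministic cyclic methods with unlimited memory. We also show how the rate improves with additional memory.
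\end{abstract}
\keywords{Incremental Gradient; Primal-Dual Method; Cyclic Order; Limited Memory.}

\section{Introduction}
Large data sets are often read sequentially, in an order that the user cannot change, by a solver that can keep only a few vectors. We study how fast such a solver can be on the problem
\begin{align}\label{p1}
\min_{x\in X}\ f(x)\triangleq\sum_{i=1}^m f_i(x)\quad\mbox{s.t.}\quad A_ix-b_i\in-\mathcal K_i,\quad i=1,\dots,m.
\end{align}
Here $m\geq2$, the functions $f_i:\mathbb R^n\to\mathbb R$ are convex and $L$-Lipschitz, $A_i\in\mathbb R^{d_i\times n}$, the sets $\mathcal K_i\subseteq\mathbb R^{d_i}$ are closed convex cones, and $X$ is a closed convex subset of the ball of radius $D$ about the origin. We stack the blocks into $A$, $b$ and $\mathcal K$, and write $\mathcal K^*$ for the dual cone. The associated saddle point problem is
\begin{align}\label{sp}
\min_{x\in X}\max_{y\in\mathcal K^*}\ f(x)+\ip{y}{Ax-b}.
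\end{align}
A \emph{cycle} visits $i=1,\dots,m$ in this order. A visit allows one subgradient of $f_i$, one product with each of $A_i$ and $A_i^T$, and one projection onto $\mathcal K_i^*$.

\paragraph{Motivation.} A cycle contains $m$ adaptive queries, yet the classical guarantees value it at one full subgradient step. We ask how much more it is worth when neither shuffling nor a table of $m$ vectors is available.

\paragraph{Example.} (Robust estimation on a ring) Sensor $i$ holds a loss $f_i(x)=\|C_ix-c_i\|_1$ and a second-order cone constraint on $x$. The state of the solver is handed from each sensor to the next. The network fixes the order of the visits, and the memory of the solver is the length of the message.

\paragraph{Related work.} The incremental subgradient method \cite{nedic} has error $\mathcal O(mLD/\sqrt K)$ after $K$ cycles, but it projects onto the whole feasible set. Iterative regularization \cite{kaushik} avoids this projection at the rate $\mathcal O(K^{-1/4})$. The closest work to ours is the primal-dual incremental gradient (PDIG) method of Jalilzadeh \cite{pdig}. Given a bound on a dual solution, Theorem 1 of \cite{pdig} states a rate of $\mathcal O(1/\sqrt K)$ for both suboptimality and infeasibility in \eqref{p1}.

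Later work extended the $1/\sqrt K$ rate to the last iterate \cite{lz24}. For a fixed order, the recent survey \cite[Section 3.4]{survey} records nothing faster, even without conic constraints. Drawing a new random permutation in each cycle gains a factor $m^{1/4}$ in expectation \cite{koren,lz25}. The constrained methods of \cite{xu,boob,lu} are also randomized. With a proximal oracle for each $f_i$, the optimal deterministic error is $\Theta(mLD/K)$ \cite{ws}. Penalty and sliding schemes \cite{lanmonteiro,dg} handle linear constraints with $\mathcal O(1/\epsilon)$ matrix products, but for a nonsmooth objective the sliding schemes use $\mathcal O(1/\epsilon^2)$ full subgradients.

Several of our tools are known. We combine subgradient inequalities with a Zames--Falb multiplier \cite{zf,lrp}. Our filters are rational approximations of fractional powers in the style of Oustaloup et al.\ \cite{oustaloup}; fractional memory terms have been used in optimization in \cite{frodo}. We also use optimistic gradient steps \cite{rs}, acceleration through gradients at running averages \cite{cutkosky,joulani}, and consensus multipliers as in \cite{llz}.

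\paragraph{Contribution.} We propose a filtered PDIG method (FPDIG). With $\mathcal O(\log(mK)\log\log(8m))$ stored vectors it attains
\begin{align*}
f(\hat x)-f(x^*)\leq\mathcal O\bigg(\frac{mLD}{\sqrt{K\,\Gamma(m,K)}}\bigg),\qquad
\Gamma(m,K)\triangleq\exp\Big(\frac{\ln m\,\ln K}{\ln(mK)}\Big),
\end{align*}
and infeasibility $\mathcal O(1/K)$. It needs no dual bound and never stores the full dual vector. The gain $\Gamma(m,K)$ is always at least $\sqrt{\min\{m,K\}}$. As the logarithms of $m$ and $K$ move apart in ratio, its exponent approaches that of $\min\{m,K\}$, the largest gain possible for any deterministic cyclic method. With $p$ times as much memory, the gain becomes $\min\{K,\,p\,\Gamma(m/p,K)\}$.

The new ingredient is a matched pair of filters. One acts across cycles and imitates a derivative of order $\alpha$. The other acts inside a cycle and imitates an integral of order $\beta$. If $\alpha+\beta$ is slightly below one, their phases add up to at most $\pi/2$. The quadratic form that collects the interactions between subgradients is then positive (Lemma \ref{lem:pos}), and this positivity replaces smoothness in the analysis.

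Section \ref{sec:assump} introduces the assumptions and the filters. Section \ref{sec:rate} gives the method, the main theorem and its proof. Section \ref{sec:comp} compares the rate with lower bounds and earlier guarantees.

\section{Assumptions and definitions}\label{sec:assump}
\paragraph{Notation.} Vector norms are Euclidean, $\|A\|$ is the operator norm, and $\proj_C$ is the projection onto $C$. By Moreau's decomposition, the infeasibility of $x$ is
$$r(x)\triangleq\mbox{\bf dist}_{-\mathcal K}(Ax-b)=\|\proj_{\mathcal K^*}(Ax-b)\|.$$
For a sequence indexed by the cycle $k$, we write $\Delta v_k\triangleq v_k-v_{k-1}$ and $(M*v)_k\triangleq\sum_{l=1}^kM_{k-l}v_l$.

\begin{assumption}\label{assump1} There are known constants $L,D,\bar a>0$ such that:\\
(a) Problem \eqref{sp} has a saddle point $(x^*,y^*)$.\\
(b) Each $f_i:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz.\\
(c) $X$ is closed and convex, and $\|x\|\leq D$ on $X$.\\
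(d) $\|A\|\leq\bar a$.
\end{assumption}
Part (d) can be checked block by block, since $\|A\|\leq\sqrt m\max_i\|A_i\|$.

Fix a budget of $K\geq28$ cycles and a memory parameter $p\in\{1,\dots,m\}$. The main case is $p=1$. Put $q\triangleq\lfloor m/p\rfloor+1$, so that $q\geq2$ and $m<pq\leq2m$. Append $pq-m$ zero functions without constraints, and split the indices into $p$ consecutive groups of size $q$. The double index $(j,i)$ stands for $(j-1)q+i$. Let
$$F_j\triangleq\frac1q\sum_{i=1}^qf_{j,i},\qquad F\triangleq\frac1p\sum_{j=1}^pF_j=\frac{f}{pq}.$$
We use the constants
\begin{gather*}
\ell\triangleq\ln(8q),\qquad \zeta\triangleq\frac1{100\ell},\qquad J\triangleq\lceil\ln(qK)\ln\ell\rceil,\\
\alpha\triangleq\frac{\ln q}{(1+\zeta)\ln(qK)},\qquad \beta\triangleq\frac{\ln K}{(1+\zeta)\ln(qK)}.
\end{gather*}
Note that $\ell>e$. Since $\zeta\ln\Gamma(q,K)\leq\zeta\ln q\leq0.01$, we have
\begin{align}\label{ab}
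(1+\zeta)(\alpha+\beta)=1,\qquad K^\alpha=q^\beta=\Gamma(q,K)^{1/(1+\zeta)}\geq e^{-0.01}\,\Gamma(q,K).
\end{align}

\begin{definition}
For $1<N\leq qK$ and $\gamma\in(0,1)$, let $h=(\ln N)/J$. For $\nu\in\mathbb Z$, let $\xi_\nu=e^{\nu h}/N$ and $\xi'_\nu=e^{(\nu+\gamma)h}/N$. Define
$$\varphi_{N,\gamma}(s)\triangleq\prod_{\nu=0}^{J-1}\frac{1+s/\xi_\nu}{1+s/\xi'_\nu}.$$
\end{definition}
This function imitates $(1+Ns)^\gamma$. The next lemma lists the properties we need.

\begin{lemma}\label{lem:filter}
Let $\varphi=\varphi_{N,\gamma}$.\\
(a) The series $\varphi(1-w)=\sum_{t\geq0}M_tw^t$ and $1/\varphi(1-w)=\sum_{t\geq0}R_tw^t$ converge on a neighborhood of the closed unit disc, and
\begin{gather*}
\tfrac12N^\gamma\leq M_0\leq N^\gamma,\qquad M_t\leq0\ \ (t\geq1),\qquad \sum_tM_t=1,\qquad\sum_tt|M_t|\leq N,\\
1/M_0=R_0\geq R_1\geq\dots\geq0,\qquad\sum_tR_t=1.
\end{gather*}
Moreover, $(R_t)_{t\geq1}$ is a sum of $J$ geometric sequences.\\
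(b) If $\mathrm{Re}\,s\geq0$, then $|\varphi(s)|\leq1+N|s|$ and
$$|\arg\varphi(s)|\leq\gamma\Big((1+\zeta)\frac\pi2-\frac1{4(1+N|s|)}\Big).$$
\end{lemma}
\begin{proof}
(a) We have $\varphi(s)=N^\gamma\prod_\nu(s+\xi_\nu)/(s+\xi'_\nu)$ with $\xi_0<\xi_0'<\xi_1<\dots<\xi'_{J-1}<1$. This interlacing fixes the signs of the residues:
$$\varphi(s)=N^\gamma-\sum_{\nu=0}^{J-1}\frac{c'_\nu}{s+\xi'_\nu},\qquad\frac1{\varphi(s)}=N^{-\gamma}+\sum_{\nu=0}^{J-1}\frac{c_\nu}{s+\xi_\nu},\qquad c_\nu,c'_\nu>0.$$
The expansion $(1-w+\xi)^{-1}=\sum_t(1+\xi)^{-t-1}w^t$ gives the convergence, the signs, the monotonicity and the last claim. Both coefficient sequences sum to one because $\varphi(0)=1$. Let $I=\bigcup_{\nu=0}^{J-1}[\xi_\nu,\xi_\nu']\subseteq[1/N,1]$. For $\mathrm{Re}\,s\geq0$,
\begin{align}\label{logphi}
\varphi(s)=\exp\int_I\Big(\frac1t-\frac1{s+t}\Big)dt.
\end{align}
Hence $\sum_tt|M_t|=\varphi'(0)=\int_It^{-2}dt\leq N$. Also $\ln M_0=\gamma\ln N-\int_I(1+t)^{-1}dt$, and the last integral lies in $[0,\ln2]$.

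(b) Since $\xi_{\nu+1}>\xi'_\nu$, we have $|1+s/\xi_{\nu+1}|\leq|1+s/\xi_\nu'|$. Also $|1+s/\xi'_{J-1}|\geq1$. Thus $|\varphi(s)|\leq|1+s/\xi_0|\leq1+N|s|$. With $\varrho=|s|$, formula \eqref{logphi} gives
$$|\arg\varphi(s)|\leq\int_I\frac{|\mathrm{Im}\,s|}{|s+t|^2}dt\leq Q\triangleq\int_I\frac{\varrho\,dt}{\varrho^2+t^2}.$$
The choice of $J$ ensures $h\leq1/\ln\ell\leq1$. If $N\varrho\leq1/2$, then
$$Q\leq\varrho\sum_{\nu\geq0}\Big(\frac1{\xi_\nu}-\frac1{\xi'_\nu}\Big)=N\varrho\,\frac{1-e^{-\gamma h}}{1-e^{-h}}\leq\gamma\leq\gamma\Big(\frac\pi2-\frac14\Big),$$
which suffices. Now let $N\varrho>1/2$. The Fourier transform of $1/(2\cosh v)$ is $\pi/(2\cosh(\pi\omega/2))$. Poisson summation therefore gives, for every real $v$,
$$\sum_{\nu\in\mathbb Z}\frac1{2\cosh(v+\nu h)}=\frac\pi{2h}\Big(1+2\sum_{l\geq1}\frac{\cos(2\pi lv/h)}{\cosh(\pi^2l/h)}\Big)\leq\frac\pi{2h}\Big(1+\frac4{e^{\pi^2/h}-1}\Big)\leq\frac{\pi(1+\zeta)}{2h},$$
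where we used $e^{\pi^2/h}\geq\ell^9\geq1+400\ell$. Substituting $t=\xi_\nu e^v$, we get
$$\sum_{\nu\in\mathbb Z}\int_{\xi_\nu}^{\xi'_\nu}\frac{\varrho\,dt}{\varrho^2+t^2}=\int_0^{\gamma h}\sum_{\nu\in\mathbb Z}\frac{dv}{2\cosh(v+\nu h-\ln(N\varrho))}\leq\gamma(1+\zeta)\frac\pi2.$$
The intervals with $\nu<0$ do not occur in $Q$. They lie in $(0,1/N]$ and have total length $\frac{e^{\gamma h}-1}{N(e^h-1)}\geq\frac\gamma{2N}$. So they contribute at least
$$\frac\gamma2\cdot\frac{N\varrho}{1+N^2\varrho^2}\geq\frac\gamma{4(1+N\varrho)}$$
to the sum, because $N\varrho>1/2$. Subtracting this amount proves the bound.
\end{proof}

From now on, $G_t$ denotes the coefficients of $1/\varphi_{q,\beta}(1-w)$. For a given $T\in(1,K]$, the symbols $M_t$ and $R_t$ denote the coefficients of $\varphi_{T,\alpha}(1-w)$ and of its reciprocal.

\section{Convergence analysis}\label{sec:rate}
The method takes an accuracy parameter $E$ with
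\begin{align}\label{Ep}
E\geq E_p\triangleq mLD\bigg(\frac1K+\frac1{\sqrt{pK\,\Gamma(q,K)}}\bigg).
\end{align}
It uses
$$\varepsilon\triangleq\frac Em,\qquad\delta\triangleq\frac{100\varepsilon}{L^2},\qquad\rho\triangleq\frac{\varepsilon K^2}{\bar a^2D^2},\qquad\Lambda\triangleq\rho\bar a^2,\qquad P(x)\triangleq\frac\rho2r(x)^2.$$
The penalty $P$ is convex, and its gradient $\nabla P(x)=\rho\sum_iA_i^T\proj_{\mathcal K_i^*}(A_ix-b_i)$ is $\Lambda$-Lipschitz.

Algorithm \ref{alg1} runs in stages of doubling length. During cycle $k$ it accumulates $e_k=\nabla P(\bar x_k)$, and each dual block $y$ is discarded after use. The multipliers $\lambda_{k,j}$ tie the groups to a common point, and we write $\bar\lambda_k\triangleq\frac1p\sum_j\lambda_{k,j}$.

\begin{algorithm}[htbp]
\caption{Filtered Primal-Dual Incremental Gradient (FPDIG) method}
\label{alg1}
{\bf input:} $x^\circ\in X$, $K$, $p$, $E$; compute $e_0\gets\nabla P(x^\circ)$ in one cycle\\
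{\bf for} $T=2,4,8,\dots$ with $14T\leq K$ {\bf do}\\
\mbox{}\quad $\eta\gets\delta M_0/50$;\quad $\sigma\gets\min\{\eta/2,\,D/L\}$;\quad $\tau\gets\min\{T/(2\Lambda),\,D/L\}$;\\
\mbox{}\quad $\bar x_0,v,v'\gets x^\circ$;\quad $\bar g_{0,j},\lambda_{0,j}\gets0$ for all $j$;\\
\mbox{}\quad {\bf for} $k=1,\dots,7T$ {\bf do}\\
\mbox{}\qquad $x_k\gets\proj_X\big(v'-\tau(e_{k-1}-\bar\lambda_{k-1})\big)$;\quad $\bar x_k\gets\frac{(T+k-1)\bar x_{k-1}+x_k}{T+k}$;\quad $e_k\gets0$;\\
\mbox{}\qquad {\bf for} $j=1,\dots,p$ {\bf do}\\
\mbox{}\qquad\quad $u_{k,j}\gets\proj_X\big(v-\sigma(\bar g_{k-1,j}+\lambda_{k-1,j})\big)$;\\
\mbox{}\qquad\quad $z_{k,j}\gets x^\circ+\sum_{l=1}^kR_{k-l}(u_{l,j}-x^\circ)+\eta\sum_{l=1}^{k-1}(R_{k-l-1}-R_{k-l})\bar g_{l,j}$;\\
\mbox{}\qquad\quad {\bf for} $i=1,\dots,q$ {\bf do}\\
\mbox{}\qquad\qquad $x_{k,j,i}\gets z_{k,j}-\delta\sum_{i'=1}^{i-1}G_{i-i'}\,g_{k,j,i'}$;\quad obtain $g_{k,j,i}\in\partial f_{j,i}(x_{k,j,i})$;\\
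\mbox{}\qquad\qquad $y\gets\rho\,\proj_{\mathcal K^*_{j,i}}(A_{j,i}\bar x_k-b_{j,i})$;\quad $e_k\gets e_k+A_{j,i}^Ty$;\\
\mbox{}\qquad\quad {\bf end for}\\
\mbox{}\qquad\quad $\bar g_{k,j}\gets\frac1q\sum_ig_{k,j,i}$;\quad $\lambda_{k,j}\gets\lambda_{k-1,j}+\frac L{4D}(u_{k,j}-x_k)$;\\
\mbox{}\qquad\quad $v\gets\proj_X\big(v-\sigma(\bar g_{k,j}+\lambda_{k,j})\big)$;\\
\mbox{}\qquad {\bf end for}\\
\mbox{}\qquad $v'\gets\proj_X\big(v'-\tau(e_k-\bar\lambda_k)\big)$;\\
\mbox{}\quad {\bf end for}\\
\mbox{}\quad $x^\circ\gets\bar x_{7T}$;\quad $e_0\gets e_{7T}$;\\
{\bf end for}\\
{\bf output:} $\hat x\gets x^\circ$
\end{algorithm}

Our main result bounds the cost, the suboptimality and the infeasibility of FPDIG.

\begin{theorem}\label{th1}
Let Assumption \ref{assump1} hold, and let $K\geq28$, $1\leq p\leq m$ and $E\geq E_p$. Algorithm \ref{alg1} makes at most $K$ cycles. It can be implemented with $\mathcal O(p\log(mK)\log\log(8m))$ vectors in $\mathbb R^n$ and a work space of size $\mathcal O(\max_id_i)$. Its output $\hat x\in X$ satisfies
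$$-\|y^*\|\,r(\hat x)\leq f(\hat x)-f(x^*)\leq6400\,E,\qquad r(\hat x)\leq\frac{80\,\bar aD}K+\frac{2\|y^*\|\bar a^2D^2}{EK^2}.$$
In particular:\\
(a) The choice $E=E_p$ needs no dual bound and gives $r(\hat x)\leq\big(80+\frac{2\bar a\|y^*\|}{mL}\big)\frac{\bar aD}K$.\\
(b) If $\|y^*\|\leq B$, the choice $E=E_p+\bar aBD/K$ gives $|f(\hat x)-f(x^*)|\leq6400E$ and $r(\hat x)\leq82\,\bar aD/K$.
\end{theorem}

The proof uses four lemmas. The first is the standard estimate for optimistic gradient steps.

\begin{lemma}[cf.\ \cite{rs}]\label{lem:opt}
Let $v_0\in X$ and $\sigma>0$. For arbitrary vectors $c_t,\tilde c_t$, let $u_t=\proj_X(v_{t-1}-\sigma\tilde c_t)$ and $v_t=\proj_X(v_{t-1}-\sigma c_t)$. Then, for every $x\in X$,
$$\sum_t\ip{c_t}{u_t-x}\leq\frac{2D^2}\sigma+\frac\sigma2\sum_t\|c_t-\tilde c_t\|^2.$$
\end{lemma}
\begin{proof}
The optimality conditions of the two projections and Young's inequality give
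\begin{align*}
2\sigma\ip{c_t}{v_t-x}&\leq\|v_{t-1}-x\|^2-\|v_t-x\|^2-\|v_t-v_{t-1}\|^2,\\
2\sigma\ip{\tilde c_t}{u_t-v_t}&\leq\|v_t-v_{t-1}\|^2-\|u_t-v_t\|^2,\\
2\sigma\ip{c_t-\tilde c_t}{u_t-v_t}&\leq\sigma^2\|c_t-\tilde c_t\|^2+\|u_t-v_t\|^2.
\end{align*}
Add these inequalities, sum over $t$, and use $\|v_0-x\|\leq2D$.
\end{proof}

The second lemma is the positivity property of the two filters.

\begin{lemma}\label{lem:pos}
Let $g_{k,i}\in\mathbb R^n$, for $1\leq k\leq H$ and $1\leq i\leq q$, be arbitrary, and let $\bar g_k=\frac1q\sum_ig_{k,i}$. Then
$$\frac1q\sum_{1\leq l\leq k\leq H}\ \sum_{1\leq i'\leq i\leq q}M_{k-l}G_{i-i'}\ip{g_{k,i}}{g_{l,i'}}\ \geq\ \frac1{50}\sum_{k=1}^H\ip{\bar g_k}{(M*\bar g)_k}.$$
\end{lemma}
\begin{proof}
Both sides are sums over coordinates, so we may take $n=1$. For real $\theta,\omega$, let
$$\mu=\varphi_{T,\alpha}(1-e^{-\mathrm i\theta}),\qquad\chi=1/\varphi_{q,\beta}(1-e^{-\mathrm i\omega}),\qquad\Omega=q|1-e^{-\mathrm i\omega}|.$$
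Put $\psi=\beta(1+\zeta)\pi/2$ and $\vartheta=\beta/(4(1+\Omega))$, so that $0<\vartheta<\psi<\pi/2$. By Lemma \ref{lem:filter}(b) and \eqref{ab},
$$|\arg\mu|\leq\frac\pi2-\psi,\qquad|\arg\chi|\leq\psi-\vartheta,\qquad|\chi|\geq\frac1{1+\Omega}.$$
Thus $\mathrm{Re}\,\mu>0$ and $\mathrm{Re}(\mu\chi)\geq|\mu||\chi|\cos(|\arg\mu|+\psi-\vartheta)$. The function $t\mapsto\cos(t+\psi-\vartheta)/\cos t$ decreases on $[0,\pi/2)$. Evaluating it at $\pi/2-\psi$ and using the concavity of the sine, we obtain
\begin{align}\label{symbol}
\frac{\mathrm{Re}(\mu\chi)}{\mathrm{Re}\,\mu}\geq|\chi|\frac{\sin\vartheta}{\sin\psi}\geq|\chi|\frac\vartheta\psi\geq\frac1{2\pi(1+\zeta)(1+\Omega)^2}\geq\frac1{13(1+\Omega^2)}.
\end{align}

Hats will denote discrete-time Fourier transforms, and integrals are over $[-\pi,\pi]$. Consider the trapezoid $\varpi_i=\max\{0,\,1-\mathrm{dist}(i,\{1,\dots,q\})/q\}$, $i\in\mathbb Z$. By Parseval's identity,
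$$\frac1{2\pi}\int(1+\Omega^2)|\hat\varpi|^2d\omega=\sum_i\varpi_i^2+q^2\sum_i(\varpi_i-\varpi_{i-1})^2\leq\frac{5q}3+2q=\frac{11q}3.$$
If a complex sequence $v$ is supported on $\{1,\dots,q\}$, then $\sum_iv_i=\sum_iv_i\varpi_i$. Parseval's identity and the Cauchy--Schwarz inequality then give
\begin{align}\label{trap}
\frac1{2\pi}\int\frac{|\hat v(\omega)|^2}{1+\Omega^2}d\omega\geq\frac3{11q}\Big|\sum_iv_i\Big|^2.
\end{align}

Extend $g$ by zero to $\mathbb Z^2$. The left side of the lemma equals
$$\frac1{4\pi^2q}\iint\mathrm{Re}(\mu\chi)\,|\hat g(\theta,\omega)|^2\,d\omega\,d\theta.$$
Apply \eqref{symbol}. Then, for each $\theta$, apply \eqref{trap} to $v_i=\sum_kg_{k,i}e^{-\mathrm ik\theta}$, whose sum is $q\,\hat{\bar g}(\theta)$. This yields the lower bound
$$\frac3{143}\cdot\frac1{2\pi}\int\mathrm{Re}\,\mu\,|\hat{\bar g}(\theta)|^2d\theta=\frac3{143}\sum_k\ip{\bar g_k}{(M*\bar g)_k}.$$
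The integral is nonnegative and $3/143>1/50$, so the claim follows.
\end{proof}

Next we analyze one group over one stage. The negative term in the following bound is of the kind that smoothness would normally supply. Its weight $\eta$ is of order $\delta T^\alpha$, while the error per cycle is only of order $\delta L^2$.

\begin{lemma}\label{lem:group}
Consider stage $T$, started from $x^\circ$, and a group $j$. Let $\bar u_j=\frac1{8T}\big(Tx^\circ+\sum_{k=1}^{7T}u_{k,j}\big)$. Then
$$8TF_j(\bar u_j)-TF_j(x^\circ)-7TF_j(x^*)\leq\sum_{k=1}^{7T}\ip{\bar g_{k,j}}{u_{k,j}-x^*}-\frac\eta2\sum_{k=1}^{7T}\|\Delta\bar g_{k,j}\|^2+40T\delta L^2.$$
\end{lemma}
\begin{proof}
Put $H=7T$, omit $j$ from the vectors, and translate so that $x^\circ=0$. Let $\tilde u=R*u$. By Lemma \ref{lem:filter}(a), the differences $R_{t-1}-R_t$ are nonnegative with sum at most $R_0$, and the $G_t$ are nonnegative with sum one. Since $\eta R_0=\delta/50$ and all subgradients have norm at most $L$,
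\begin{align}\label{close}
\|x_{k,i}-\tilde u_k\|\leq\eta R_0L+\delta L=1.02\,\delta L.
\end{align}

Let $\theta_k=\sum_{t\geq k}|M_t|$ and $\Theta=\sum_{k=1}^H\theta_k$. Then $\Theta\leq\sum_tt|M_t|\leq T$. Consider the inequality $f_{j,i}(x_{k,i})-f_{j,i}(x)\leq\ip{g_{k,i}}{x_{k,i}-x}$. Take it at $x=x_{l,i}$ with weight $|M_{k-l}|$ for each $l<k$, at $x=0$ with weight $\theta_k$, and at $x=x^*$ with weight one. These weights add up to $M_0$, so
$$\sum_{l=1}^kM_{k-l}f_{j,i}(x_{l,i})-\theta_kf_{j,i}(0)-f_{j,i}(x^*)\leq\ip{g_{k,i}}{(M*x_{\cdot,i})_k-x^*}.$$
Sum over $k$ and average over $i$. With $W_l=\sum_{t=0}^{H-l}M_t=1+\theta_{H-l+1}>0$, we get
\begin{align}\label{zf}
\sum_{l=1}^H\frac{W_l}q\sum_if_{j,i}(x_{l,i})-\Theta F_j(0)-HF_j(x^*)\leq S\triangleq\frac1q\sum_{k,i}\ip{g_{k,i}}{(M*x_{\cdot,i})_k-x^*}.
\end{align}
We have $\sum_lW_l=H+\Theta\leq8T$. Since $M*\tilde u=u$, we also have $\sum_lW_l\tilde u_l=\sum_ku_k=8T\bar u_j$. By convexity,
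$$8TF_j(\bar u_j)\leq\sum_lW_lF_j(\tilde u_l)+(T-\Theta)F_j(0).$$
Together with \eqref{close} and \eqref{zf}, this gives
\begin{align}\label{lhs}
8TF_j(\bar u_j)-TF_j(0)-HF_j(x^*)\leq S+9T\delta L^2.
\end{align}

It remains to bound $S$. Since $\bar g_0=0$, the query points can be written as
$$x_{k,i}=\big(R*(u-\eta\Delta\bar g)\big)_k+\frac\delta{50}\bar g_k-\delta\sum_{i'=1}^iG_{i-i'}g_{k,i'}+\delta G_0g_{k,i}.$$
Convolution with $M$ inverts convolution with $R$. Therefore
\begin{align*}
S&=\sum_k\ip{\bar g_k}{u_k-x^*}-\eta\sum_k\ip{\bar g_k}{\Delta\bar g_k}+\frac{\delta G_0}q\sum_{k,i}\ip{g_{k,i}}{(M*g_{\cdot,i})_k}\\
&\quad+\delta\Big[\frac1{50}\sum_k\ip{\bar g_k}{(M*\bar g)_k}-\frac1q\sum_{l\leq k}\sum_{i'\leq i}M_{k-l}G_{i-i'}\ip{g_{k,i}}{g_{l,i'}}\Big].
\end{align*}
The bracket is nonpositive by Lemma \ref{lem:pos}. In the second term,
$$\sum_k\ip{\bar g_k}{\Delta\bar g_k}=\frac12\|\bar g_H\|^2+\frac12\sum_k\|\Delta\bar g_k\|^2.$$
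For the third term, Lemma \ref{lem:filter}(a) and \eqref{ab} give $G_0\leq2q^{-\beta}$ and $\sum_t|M_t|\leq2M_0\leq2K^\alpha=2q^\beta$. So this term is at most $4H\delta L^2=28T\delta L^2$. Substituting these estimates into \eqref{lhs} completes the proof.
\end{proof}

The last lemma describes a whole stage. Let $\Psi(x)\triangleq F(x)+P(x)-F(x^*)$, and note that $P(x^*)=0$.

\begin{lemma}\label{lem:stage}
Stage $T$, started from $x^\circ\in X$, ends at a point $\bar x_{7T}\in X$ with
$$\Psi(\bar x_{7T})\leq\frac18\Psi(x^\circ)+5\delta L^2+\frac{50D^2}{p\delta T^{1+\alpha}}+\frac{\Lambda D^2}{2T^2}+\frac{3LD}{4T}.$$
\end{lemma}
\begin{proof}
Let $H=7T$. We have $\bar x_H=\frac1{8T}(Tx^\circ+\sum_kx_k)\in X$. The multiplier update reads $u_{k,j}-x_k=\frac{4D}L\Delta\lambda_{k,j}$, so $8T(\bar u_j-\bar x_H)=\frac{4D}L\lambda_{H,j}$. Since $F_j$ is $L$-Lipschitz,
\begin{align}\label{cons}
8T\big(F_j(\bar x_H)-F_j(\bar u_j)\big)&\leq4D\|\lambda_{H,j}\|\leq2LD+\frac{2D}L\|\lambda_{H,j}\|^2\nonumber\\
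&=2LD+\sum_k\ip{\lambda_{k,j}}{u_{k,j}-x_k}-\frac{2D}L\sum_k\|\Delta\lambda_{k,j}\|^2.
\end{align}

Recall that $e_k=\nabla P(\bar x_k)$ for $0\leq k\leq H$. Since $P$ is convex with a $\Lambda$-Lipschitz gradient,
$$P(\bar x_k)-P(\bar x_{k-1})\leq\ip{e_k}{\Delta\bar x_k}-\frac{\|\Delta e_k\|^2}{2\Lambda},\qquad P(\bar x_k)\leq\ip{e_k}{\bar x_k-x^*}.$$
Multiply the first inequality by $T+k-1\geq T$ and add the second. Using $(T+k-1)\Delta\bar x_k=x_k-\bar x_k$ and summing over $k$, we obtain
\begin{align}\label{pen}
8TP(\bar x_H)-TP(x^\circ)\leq\sum_k\ip{e_k}{x_k-x^*}-\frac T{2\Lambda}\sum_k\|\Delta e_k\|^2.
\end{align}
Now add \eqref{cons} to Lemma \ref{lem:group}, average over $j$, and add \eqref{pen}:
\begin{align}\label{total}
8T\Psi(\bar x_H)-T\Psi(x^\circ)&\leq\underbrace{\frac1p\sum_{k,j}\ip{\bar g_{k,j}+\lambda_{k,j}}{u_{k,j}-x^*}}_{\text{Term (a)}}+\underbrace{\sum_k\ip{e_k-\bar\lambda_k}{x_k-x^*}}_{\text{Term (b)}}+40T\delta L^2+2LD\nonumber\\
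&\quad-\frac\eta{2p}\sum_{k,j}\|\Delta\bar g_{k,j}\|^2-\frac{2D}{pL}\sum_{k,j}\|\Delta\lambda_{k,j}\|^2-\frac T{2\Lambda}\sum_k\|\Delta e_k\|^2.
\end{align}
Apply Lemma \ref{lem:opt} to the updates of $v$, with the pairs $(k,j)$ in lexicographic order, and then to the updates of $v'$. Since $\|\Delta\bar\lambda_k\|^2\leq\frac1p\sum_j\|\Delta\lambda_{k,j}\|^2$, this gives
\begin{align*}
\text{Term (a)}&\leq\frac{2D^2}{p\sigma}+\frac\sigma p\sum_{k,j}\big(\|\Delta\bar g_{k,j}\|^2+\|\Delta\lambda_{k,j}\|^2\big),\\
\text{Term (b)}&\leq\frac{2D^2}\tau+\tau\sum_k\|\Delta e_k\|^2+\frac\tau p\sum_{k,j}\|\Delta\lambda_{k,j}\|^2.
\end{align*}
We have $\sigma\leq\eta/2$, $\sigma+\tau\leq2D/L$ and $\tau\leq T/(2\Lambda)$. Hence the negative terms in \eqref{total} absorb all the squared differences. Finally, $1/\sigma\leq2/\eta+L/D$ and $1/\tau\leq2\Lambda/T+L/D$, so
$$8T\Psi(\bar x_H)-T\Psi(x^\circ)\leq40T\delta L^2+\frac{4D^2}{p\eta}+\frac{4\Lambda D^2}T+6LD.$$
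Divide by $8T$ and use $\eta\geq\delta T^\alpha/100$, which follows from Lemma \ref{lem:filter}(a).
\end{proof}

\paragraph{Proof of Theorem \ref{th1}.}
Let $N$ be the last value of $T$. Then $N\geq2$ and $K/28<N\leq K/14$. The number of cycles is $1+7(2N-2)\leq K$.

For the memory bound, put $s_l=u_{l,j}-x^\circ+\eta\bar g_{l-1,j}$. Then
$$z_{k,j}=x^\circ+R_0s_k+\sum_{l=1}^{k-1}R_{k-l}(s_l-\eta\bar g_{l,j}).$$
By Lemma \ref{lem:filter}(a), the last sum is a combination of $J$ geometrically discounted sums, each of which can be updated in place. The sum defining $x_{k,j,i}$ is maintained in the same way, with $J$ vectors that are reset at the start of each group. In total, $(p+1)J+\mathcal O(p)$ vectors and $\mathcal O(J)$ scalars suffice, besides the work space for $y$.

At the initial point, $r(x^\circ)\leq\bar a\|x^\circ-x^*\|$, so $\Psi(x^\circ)\leq2LD+2\Lambda D^2$. Apply Lemma \ref{lem:stage} for $T=2,4,\dots,N$. The error terms of stage $T$ receive the weight $(T/N)^3$. Summing the geometric series, with $\alpha<1$, gives
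\begin{align*}
\Psi(\hat x)&\leq\frac{2LD+2\Lambda D^2}{N^3}+6\delta L^2+\frac{100D^2}{p\delta N^{1+\alpha}}+\frac{\Lambda D^2}{N^2}+\frac{LD}N\\
&\leq6\delta L^2+\frac{100D^2}{p\delta N^{1+\alpha}}+\frac{2\Lambda D^2}{N^2}+\frac{2LD}N.
\end{align*}
By \eqref{ab}, $N^{1+\alpha}\geq K^{1+\alpha}/28^2\geq K\Gamma(q,K)/800$. By \eqref{Ep}, $\varepsilon\geq LD/K$ and $\varepsilon^2\geq L^2D^2/(pK\Gamma(q,K))$. The four terms are therefore at most $600\varepsilon$, $800\varepsilon$, $1568\varepsilon$ and $56\varepsilon$. Hence
\begin{align}\label{main1}
\frac{f(\hat x)-f(x^*)}{pq}+\frac\rho2r(\hat x)^2\leq3200\,\varepsilon.
\end{align}
Since $pq\leq2m$, this proves $f(\hat x)-f(x^*)\leq6400E$.

The saddle point property gives $f(\hat x)+\ip{y^*}{A\hat x-b}\geq f(x^*)$. Since $y^*\in\mathcal K^*$, Moreau's decomposition gives $\ip{y^*}{A\hat x-b}\leq\|y^*\|r(\hat x)$. Thus
\begin{align}\label{main2}
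f(\hat x)-f(x^*)\geq-\|y^*\|\,r(\hat x).
\end{align}
From \eqref{main1}, \eqref{main2} and $pq\geq m$ we get $\frac\rho2r(\hat x)^2-\frac{\|y^*\|}mr(\hat x)\leq3200\varepsilon$. Solving this quadratic inequality,
$$r(\hat x)\leq\sqrt{\frac{6400\varepsilon}\rho}+\frac{2\|y^*\|}{m\rho}=\frac{80\,\bar aD}K+\frac{2\|y^*\|\bar a^2D^2}{EK^2}.$$
Parts (a) and (b) follow from $E\geq mLD/K$ and $E\geq\bar aBD/K$, respectively.\qed

\section{Comparison of rates}\label{sec:comp}
This section compares worst-case guarantees; we report no experiments. The benchmark is a known lower bound. Its two constructions come from \cite{ny} and \cite{as,ws}. We repeat them for cyclic access because FPDIG may query points outside $X$.

\begin{proposition}\label{prop:lower}
For every deterministic method that makes $K$ cycles, with any amount of memory, there is an instance of \eqref{p1} in some dimension, with $A=0$ and $b=0$, on which
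$$f(\hat x)-f(x^*)\geq LD\max\Big\{\frac m{\sqrt{mK+1}},\ \frac{\lfloor m/2\rfloor}{2K+1}\Big\}=\Omega\bigg(\frac{mLD}{\sqrt{K\min\{m,K\}}}\bigg).$$
\end{proposition}
\begin{proof}
By scaling, let $L=D=1$, and let $X$ be the unit ball.

For the first bound, count the output as query $mK+1$. At each query, select an unused coordinate of largest modulus, with the sign that makes it nonnegative there. Let every $f_i$ be the maximum of the $mK+1$ selected signed coordinates. Later selections do not invalidate earlier answers. Then $f(\hat x)\geq0$, while $\min_Xf\leq-m/\sqrt{mK+1}$.

For the second bound, split each cycle after index $\lfloor m/2\rfloor$, and let $S=2K+1$. At the start of half-cycle $t$, choose a unit vector $o_t$ orthogonal to $o_1,\dots,o_{t-1}$ and to all earlier queries. Choose $o_S$ in the same way and also orthogonal to $\hat x$. Put $\pi_0(x)=S^{-1/2}$ and $\pi_t(x)=\ip{o_t}x$. Let $f_i=S^{-1/2}\sum_t|\pi_t-\pi_{t-1}|$, where $t\in\{1,\dots,S\}$ is odd if $i\leq\lfloor m/2\rfloor$ and even otherwise. These functions are $1$-Lipschitz and vanish at $S^{-1/2}\sum_to_t\in X$. At a query in half-cycle $t$, the terms of index at least $t+2$ vanish, so a valid answer uses only $o_1,\dots,o_t$. Finally, $f(\hat x)\geq\lfloor m/2\rfloor S^{-1/2}|\pi_S(\hat x)-\pi_0(\hat x)|=\lfloor m/2\rfloor/S$.
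\end{proof}

\begin{corollary}\label{cor}
Let $\kappa=\min\{m,K\}$ and $c\geq1$. The quantity $E_p$ in Theorem \ref{th1} satisfies the following.\\
(a) $E_1\leq2mLD/\sqrt{K\Gamma(m,K)}\leq2mLD\,K^{-1/2}\kappa^{-1/4}$.\\
(b) If $m\geq K^c$, then $E_1\leq2mLD\,K^{-1+\frac1{2c+2}}$. If $K\geq m^c$, then $E_1\leq2LD\,m^{\frac12+\frac1{2c+2}}K^{-1/2}$.\\
(c) If $\ln(mK)\geq\ln^2\kappa$, then $E_1\leq4mLD/\sqrt{K\kappa}$.\\
(d) If $m\geq K^c$ and $p=\lceil K^{1/c}\rceil$, then $E_p\leq2mLD/K$.\\
The bounds in (c) and (d) match Proposition \ref{prop:lower} up to an absolute constant.
\end{corollary}
\begin{proof}
The identity $1/\ln\Gamma(m,K)=1/\ln m+1/\ln K$ shows that $\Gamma$ increases in each argument and that $\sqrt\kappa\leq\Gamma(m,K)\leq\kappa$. This gives (a). Part (b) follows from $\Gamma(t^c,t)=\Gamma(t,t^c)=t^{c/(c+1)}$. For (c), note that $\ln\Gamma(m,K)=\ln\kappa-\ln^2\kappa/\ln(mK)\geq\ln\kappa-1$. In (d), $p\leq K\leq m$, so $q\geq K^{c-1}$ and $p\,\Gamma(q,K)\geq K^{1/c}K^{(c-1)/c}=K$.
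\end{proof}

Table \ref{tab} summarizes the comparison. For $K\geq m$, the deterministic fixed-order bound is of no larger order than the known expected bound for random reshuffling. For $K\geq m^c$ with $c>1$, it is smaller by a power of $m$.

\begin{table}[htb]
\centering\small
\begin{tabular}{lllll}
\hline
Method&Order&Vectors in $\mathbb R^n$&Suboptimality$/(mLD)$&Infeasibility\\\hline
Incremental \cite{nedic,lz24}&fixed&$\mathcal O(1)$&$K^{-1/2}$&projects\\
PDIG \cite{pdig}&fixed&$\mathcal O(1)$&$K^{-1/2}$&$K^{-1/2}$\\
Reshuffling \cite{koren,lz25}&random&$\mathcal O(1)$&$m^{-1/4}K^{-1/2}$&projects\\
FPDIG, $m\geq K^c$&fixed&polylog&$K^{-1+1/(2c+2)}$&$K^{-1}$\\
FPDIG, $K\geq m^c$&fixed&polylog&$m^{-1/2+1/(2c+2)}K^{-1/2}$&$K^{-1}$\\
FPDIG, $m\geq K^c$&fixed&$K^{1/c}\cdot$polylog&$K^{-1}$&$K^{-1}$\\
Lower bound&fixed&unlimited&$K^{-1}+(mK)^{-1/2}$&\\\hline
\end{tabular}
\caption{Orders of the guarantees after $K$ cycles. The PDIG row and the last column show only the dependence on $K$.}\label{tab}
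\end{table}

\section{Concluding remarks}
A fixed order and a small memory do not confine incremental methods to the rate $\mathcal O(1/\sqrt K)$. With polylogarithmically many vectors, FPDIG has infeasibility $\mathcal O(1/K)$, and its suboptimality exponent approaches the optimal one as $\ln m/\ln K$ tends to zero or to infinity. Unlike PDIG, the method needs $K$, $L$ and $D$ in advance and spends $\mathcal O(Jn)$ additional operations per visit. Its absolute constants are large and have not been optimized. When $m$ and $K$ are polynomially related, a gap remains between $\Gamma(m,K)$ and $\min\{m,K\}$. We have not proved that this gap is necessary for methods with polylogarithmic memory.

\end{document}
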